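# Sparse Lipschitz queries suffice for private Wasserstein release under bounded relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, a private measure on $[0,1]^d$ that is accurate for all $\ell_\infty$-Lipschitz queries requires exponentially many records in $d$. This has motivated a restriction to sparse queries. We show that sparse queries control all Lipschitz queries for distributions whose relative entropy to the uniform measure is at most $K\ge1$. Suppose the records are drawn independently from such a population. For $\epsilon\le1$, Wasserstein accuracy $\alpha$ below a universal constant and $d\ge K/\alpha$, the sample complexity of $\epsilon$-differentially private release lies between $e^{cK/\alpha}\log(d)/\epsilon$ and $\alpha^{-CK/\alpha}\log(d)/\epsilon$. Thus relative entropy replaces dimension in the exponent, with no smoothness or sparsity assumption on the population. The main tool is an entropy–influence inequality for smoothed densities. Our algorithm is not computationally efficient.

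## 1 Introduction

A measure released under differential privacy (DP) [10] can be queried repeatedly at no further privacy cost.

**Definition 1.** A randomized algorithm $\mathcal A$ is $\epsilon$-DP if replacing one input record changes the probability of each output event by a factor of at most $e^\epsilon$.

Since the queries are not known at release time, one would like accuracy for a large class of them. The Wasserstein distance
$$W_1(\mu,\nu)=\sup_{\mathrm{Lip}(f)\le1}\int f\,d(\mu-\nu)$$
controls all Lipschitz queries on the cube $[0,1]^d$, which carries the $\ell_\infty$-metric throughout. For $d\ge2$, however, the optimal worst-case error is of order $(n\epsilon)^{-1/d}$ [4, 18]. Donhauser, Lokna, Sanyal, Boedihardjo, Hönig and Yang [9] improve the exponent to $1/s$ by keeping only the queries that depend on $s$ coordinates. Their loss is
$$\mathcal U_s(\mu,\nu)=\max_{|S|=s}W_1(\mu_S,\nu_S),$$
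where $\mu_S$ is the marginal on $S$. This raises a first question.

> *What does accuracy on sparse Lipschitz queries imply for all the others?*

In general it implies nothing. The uniform measures on the even and on the odd vertices of the cube are at distance one, yet share all proper marginals. These measures are highly concentrated, and we show that every such example must involve a concentrated measure. For $K\ge1$, let
$$\mathcal P_K=\Big\{\text{probability densities }p\text{ on }[0,1]^d:\ \int p\log p\le K\Big\}.$$
This class contains the uniform measure on any measurable set of volume at least $e^{-K}$. Its members may be discontinuous and may depend on every coordinate. Theorem 1 shows that on $\mathcal P_K$ the two losses differ by $O(K/\log s)$, and that this order is sharp for large $d$. This leads to the second question.

> *How many records are needed to release a population in $\mathcal P_K$ accurately for all Lipschitz queries?*

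Let $n^*$ be the smallest number of independent records from which an $\epsilon$-DP algorithm achieves expected $W_1$-error at most $\alpha$ for every population in $\mathcal P_K$. For $\epsilon\le1$, $\alpha\le c$ and $d\ge K/\alpha$, we prove
$$e^{cK/\alpha}\,\frac{\log d}{\epsilon}\ \le\ n^*\ \le\ \alpha^{-CK/\alpha}\,\frac{\log d}{\epsilon}.\tag{1}$$
The worst-case bound is about $\alpha^{-d}/\epsilon$, so $K/\alpha$ takes over the role of $d$. At fixed accuracy, (1) gives $n^*=e^{\Theta(K)}\log(d)/\epsilon$. Theorem 3 turns this into an exact threshold for consistency in high dimension. Corollary 1 replaces the uniform reference by an unknown product measure whose marginal densities are bounded below.

### 1.1 Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural, and we identify measures with their densities. The data set $D$ has $n$ records and empirical measure $\mu_D$. Privacy is required for all $D$, while accuracy is stated for $D\sim\mu^{\otimes n}$. We write $W_1(\mu,\mathcal N)=\inf_{\nu\in\mathcal N}W_1(\mu,\nu)$. A function or density is *$s$-sparse* if it depends on at most $s$ coordinates. Finally,
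$$N=\frac{n\epsilon}{\log(2d)},\qquad \omega(\kappa)=\kappa\log(2+1/\kappa).$$

## 2 Certified release from finitely many queries

We first reduce the problem to constructing a small set of candidate measures. The reduction is a Wasserstein version of minimum distance estimation [30] and private hypothesis selection [7].

> **Algorithm 1.** *Require:* $\epsilon>0$, $\delta\in(0,1)$ and a finite, data-independent set $\mathcal N$ of probability measures.
>
> 1. For each $\nu,\nu'\in\mathcal N$, fix a 1-Lipschitz function with values in $[0,1]$ that attains $W_1(\nu,\nu')$. Call the resulting family $\mathcal T$, and put $\mathcal U_{\mathcal T}(\mu,\nu)=\max_{f\in\mathcal T}|\int f\,d(\mu-\nu)|$.
> 2. Draw $\hat\mu\in\mathcal N$ with probability proportional to $\exp(-n\epsilon\,\mathcal U_{\mathcal T}(\mu_D,\hat\mu)/4)$.
> 3. Return $\hat\mu$ and the certificate
> $$\mathcal B=\mathcal U_{\mathcal T}(\mu_D,\hat\mu)+\mathrm{Lap}\Big(\frac2{n\epsilon}\Big)+\frac{2\log(1/\delta)}{n\epsilon}+\sqrt{\frac{\log(4|\mathcal N|^2/\delta)}{2n}}.$$

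**Lemma 1.** *Algorithm 1 is $\epsilon$-DP. For every population $\mu$,*
$$\mathbb E\,W_1(\mu,\hat\mu)\le3W_1(\mu,\mathcal N)+\sqrt{\frac{2\log(2|\mathcal N|^2)}n}+\frac{4\log|\mathcal N|}{n\epsilon}.\tag{2}$$
*Moreover, $W_1(\mu,\hat\mu)\le\mathcal B+2W_1(\mu,\mathcal N)$ with probability at least $1-\delta$.*

**Proof.** Each score has sensitivity $1/n$, so Steps 2 and 3 are each $\epsilon/2$-DP [10, 23]. Let $\nu^*\in\mathcal N$ be closest to $\mu$. We have $\mathcal U_{\mathcal T}\le W_1$, with equality on $\mathcal N\times\mathcal N$. Hence
$$W_1(\mu,\hat\mu)\le W_1(\mu,\nu^*)+\mathcal U_{\mathcal T}(\nu^*,\hat\mu)\le2W_1(\mu,\mathcal N)+\mathcal U_{\mathcal T}(\mu,\hat\mu).$$
By Hoeffding's inequality, a union bound and the Laplace tail, the last term is at most $\mathcal B$ with probability at least $1-\delta$.

The expected score in Step 2 exceeds the minimum score by at most $4\log|\mathcal N|/(n\epsilon)$. Therefore
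$$\mathbb E\,\mathcal U_{\mathcal T}(\mu,\hat\mu)\le W_1(\mu,\nu^*)+2\,\mathbb E\,\mathcal U_{\mathcal T}(\mu,\mu_D)+\frac{4\log|\mathcal N|}{n\epsilon}.$$
The maximal inequality $\mathbb E\,\mathcal U_{\mathcal T}(\mu,\mu_D)\le\sqrt{\log(2|\mathcal T|)/(2n)}$ gives (2). ∎

## 3 Instantiation with sparse Lipschitz queries

Our first theorem compares the sparse loss with the full one.

**Theorem 1.** *Let $K\ge1$ and $2\le s\le d$. For all $\mu,\nu\in\mathcal P_K$,*
$$\mathcal U_s(\mu,\nu)\le W_1(\mu,\nu)\le\mathcal U_s(\mu,\nu)+\frac{CK}{\log s}.$$
*If $d\ge Cs^2$, some pair in $\mathcal P_K$ satisfies $W_1\ge\mathcal U_s+c\min\{1,K/\log s\}$.*

Within $\mathcal P_K$, a certificate for the sparse loss is thus also a certificate for the full loss, up to $CK/\log s$. Accuracy $\alpha$ calls for $s=e^{CK/\alpha}$, however, so using the rate $n^{-1/s}$ would lead to a doubly exponential sample size. The next theorem, our main technical result, shows that far fewer queries are needed.

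**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let $K\ge1$, $0<\alpha\le1/2$ and $s=\alpha^{-C_0K/\alpha}$. Then $\mathcal P_K$ has an $\alpha$-net $\mathcal N(K,\alpha)\subset\mathcal P_K$ for $W_1$, consisting of $s$-sparse densities, with*
$$\log|\mathcal N(K,\alpha)|\le s\log(2d).$$

**Candidates.** For $N\ge2$, put $\alpha_K=C_1\omega(K/\log N)$ with $C_1=\max\{2,4C_0\}$. Let $\mathcal N$ consist of the uniform measure together with the nets $\mathcal N(K,\alpha_K)$, for all integers $K\ge1$ with $\alpha_K\le1/2$.

**Queries.** If two densities depend only on the coordinates in $S$, their $W_1$-distance equals that of their marginals on $S$. Each query in Step 1 can therefore be chosen to depend only on the coordinates used by its two candidates. The algorithm then sees the data only through sparse Lipschitz queries.

## 4 Statistical rates for the Wasserstein loss

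**Theorem 3.** *Let $0<\epsilon\le1$ and $N\ge2$.*

*(a) With the candidates of Section 3, Algorithm 1 is $\epsilon$-DP. For every probability measure $\mu$ on $[0,1]^d$ and every $K\ge1$,*
$$\mathbb E\,W_1(\mu,\hat\mu)\le3W_1(\mu,\mathcal P_K)+C\,\frac K{\log N}\log\Big(2+\frac{\log N}K\Big).$$

*(b) If $d\ge C\log N$ and $K\ge1$, every $\epsilon$-DP algorithm $\mathcal A$ satisfies*
$$\sup_{\mu\in\mathcal P_K}\mathbb E\,W_1(\mu,\mathcal A(D))\ge c\min\Big\{1,\frac K{\log N}\Big\}.$$
*With $N=n/\log(2d)$, the same bound holds for non-private estimators.*

*Consequently, along any sequence of parameters satisfying these conditions, the private minimax error over $\mathcal P_K$ tends to zero if and only if $K=o(\log N)$.*

The algorithm does not need to know $K$. Part (a) also covers populations that are merely close to $\mathcal P_K$, including those without a density.

**Open problem: the dependence on $\alpha$.** The two exponents in (1) differ by a factor $\log(1/\alpha)$, and we do not close this gap. It does not affect the consistency threshold.

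**Proof sketch.** The work lies in Theorem 2. Put $\lambda\asymp K/\alpha$ and consider a density bounded by $e^K$.

1. A minimax argument replaces it, at transport cost $O(\alpha)$, by a density with $\lambda$-Lipschitz logarithm. We discretize this density on a grid with $k\asymp1/\alpha$ points per axis.
2. We move each coordinate by at most one grid step at random and reveal a little information about these moves. Afterwards, the discrete gradient of the density barely changes when a few coordinates are hidden.
3. We bound the Fourier entropy of the square root of the density by repeatedly conditioning on half of the coordinates. Each halving could cost $\lambda$. By Step 2, the costs decay geometrically after $O(\log k)$ halvings, so the total is $O(\lambda\log k)$.
4. The entropy bound gives a short description with constant $L^1$-error. Iterating on the residual reduces the Wasserstein error to $O(\alpha)$.

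Steps 2 and 3 are carried out in Appendix A, and Steps 1 and 4 in Appendix B. Appendix C contains the lower bounds and the statistical consequences.

### 4.1 Further discussion

**Unknown marginals.** The population need not be near the uniform measure. It is enough that its *total correlation* $\mathrm{KL}(\mu\,\|\,\mu_1\otimes\dots\otimes\mu_d)$ be small and that its marginal densities be bounded below.

**Corollary 1.** *Let $K\ge1$, $b,\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$. Consider the populations on $[0,1]^d$ with total correlation at most $K$ whose one-dimensional marginals have densities at least $b$. There is an $\epsilon$-DP algorithm with expected $W_1$-error at most $\alpha$ on all of them, provided that*
$$n\ge\frac C{\alpha^2\epsilon}\Big(\frac d{b\alpha}+(b\alpha)^{-CK/(b\alpha)}\log(2d)\Big).$$

**Why the output is a density.** Balls of radius $1/4$ around $2^{d-1}$ points cover at most half of the cube. Any measure on that many points is therefore at distance at least $1/8$ from the uniform measure. In high dimension, the private output can thus be much closer to the population than $\mu_D$ is. For the same reason, our guarantee concerns the population, whereas that of [9] concerns $\mu_D$ for arbitrary $D$.

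**Run-time complexity.** Algorithm 1 enumerates $\mathcal N$. Our results concern sample complexity only.

## 5 Related work

The worst-case rate of [4, 18] has been circumvented in two main ways. One is to restrict the queries, to sparse [9], smooth [8] or sliced [29] ones. The other is to exploit concentrated or low-dimensional data [9, 11, 16, 17, 31]. The class $\mathcal P_K$ lies at the opposite extreme, since its members are full-dimensional. Rates for smooth densities are known [25], but their exponents deteriorate with $d$. Bounded divergence from a reference distribution has been used to answer a given finite family of queries [3, 22].

The closest earlier result is Austin's theorem [1] that $\ell_\infty$-Lipschitz functions are close in $L^1$ to sparse ones. It is a relative of Friedgut's junta theorem [12]; see also [2]. For fixed $K$ and $\alpha$, it already implies a logarithmic dependence on $d$. Applied directly to densities of height $e^K$, however, it needs $L^1$-error $\alpha e^{-K}$. This gives a sparsity that is doubly exponential in $K$ and a sample size that is triply exponential. Theorems 1 and 2 make both singly exponential, which is optimal.

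Proposition 1 below is related to the Fourier entropy–influence conjecture [13]. Kelman, Kindler, Lifshitz, Minzer and Safra [21], building on Bourgain and Kalai [6], showed that a Boolean function of constant variance and total influence $\lambda$ is concentrated on $e^{O(\lambda\log\lambda)}$ characters. The idea of recursively halving the coordinates comes from this line of work. A bound of that form would locate our threshold only up to a factor $\log\log N$. We replace $\log\lambda$ by $\log k$ by exploiting the freedom to move mass slightly. The moves are analysed with the pinning argument of Montanari [24] and Raghavendra and Tan [28].

## 6 Conclusion and future work

For populations of bounded relative entropy, a small family of sparse Lipschitz queries controls the full Wasserstein loss. At fixed accuracy and in high dimension, the private sample complexity is exponential in the relative entropy and logarithmic in the dimension. Natural next steps are to remove the factor $\log(1/\alpha)$ from the exponent and to find a practical algorithm with comparable guarantees.

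## Appendix A. An entropy–influence inequality for smoothed densities

### A.1 Walsh basis

Let $k=2^m$ with $m\ge1$, and let $\Omega=\mathbb Z/k\mathbb Z$. Densities, integrals and norms on $\Omega^\Lambda$ refer to the uniform probability measure.

Binary expansion identifies $\Omega^\Lambda$ with a Boolean cube whose digits are $a=(i,j)$, for $i\in\Lambda$ and $0\le j<m$. Let $\sigma_a$ flip digit $a$, and put $\partial_ag=(g-g\circ\sigma_a)/2$. For a set $A$ of digits, let $\chi_A$ be the Walsh character and $\hat g(A)=\int g\chi_A$. We use the logarithmic Sobolev and hypercontractive inequalities [5, 14, 26]:
$$\operatorname{Ent}(g^2)\le2\sum_a\|\partial_ag\|_2^2,\qquad\sum_A3^{-|A|}\hat g(A)^2\le\|g\|_{4/3}^2.\tag{3}$$
Here $\operatorname{Ent}(h)=\int h\log h-(\int h)\log\int h$.

The *spectral sample* of a density $q$ is the random set $\mathcal S$ with $\mathbb P(\mathcal S=A)=\widehat{\sqrt q}(A)^2$. Let $\mathcal S_\Gamma$ be its part in the coordinates $\Gamma$. With $H$ denoting Shannon entropy, define
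$$\mathsf H(q)=H(\mathcal S),\qquad\mathcal E_i(q)=\mathbb E|\mathcal S_i|=\sum_j\|\partial_{(i,j)}\sqrt q\|_2^2,\qquad V_i(q)=k\|q(\cdot-e_i)-q\|_1.$$
Flipping digit $(i,j)$ shifts coordinate $i$ by $\pm2^j$, so $\|q-q\circ\sigma_{(i,j)}\|_1\le2\cdot2^jV_i(q)/k$. Summing over $j$ and using $(\sqrt x-\sqrt y)^2\le|x-y|$ gives
$$\sum_j\|q-q\circ\sigma_{(i,j)}\|_1\le2V_i(q),\qquad\mathcal E_i(q)\le V_i(q).\tag{4}$$

**Lemma 2.** *Let $q$ be a density on $\Omega^\Lambda$ and $\Gamma\subset\Lambda$. Let $Y$ follow the marginal of $q$ on $\Lambda\setminus\Gamma$, and let $q^Y$ be the conditional density on $\Omega^\Gamma$. Then $\mathbb E\,\mathcal E_i(q^Y)=\mathcal E_i(q)$ for $i\in\Gamma$, and*
$$H(\mathcal S_\Gamma)\le\mathbb E\,\mathsf H(q^Y)+2\sum_{i\in\Lambda\setminus\Gamma}\mathcal E_i(q).$$

**Proof.** The first claim follows from Fubini's theorem, since $\mathcal E_i$ is homogeneous of degree one.

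For a set $A$ of digits in $\Gamma$, put $g_A(y)=\int\sqrt{q(x,y)}\chi_A(x)\,dx$. By Parseval's identity, $\bar q=\sum_Ag_A^2$ is the density of $Y$, and $\mathbb P(\mathcal S_\Gamma=A)=\|g_A\|_2^2$. The spectral sample of $q^y$ has law $g_A(y)^2/\bar q(y)$. Therefore
$$H(\mathcal S_\Gamma)-\mathbb E\,\mathsf H(q^Y)=\sum_A\operatorname{Ent}(g_A^2)-\operatorname{Ent}(\bar q).$$
Now use $\operatorname{Ent}(\bar q)\ge0$, apply (3) to each $g_A$, and sum over $A$ by Parseval's identity. ∎

### A.2 The smoothing

Let $Z$ have density $u$ on $\Omega^d$, and put $\lambda_i=V_i(u)$. Let $\eta$ be uniform on $\{0,1\}^d$ and independent of $Z$. Set $X=Z+\eta$.

We reveal partial information about $\eta$. For $t=1,\dots,d$, choose $i_t\in[d]$ uniformly, and let $o_t$ be the bit $\eta_{i_t}$ flipped with probability $1/3$. Put $O_t=(i_t,o_t)$. Choose $\tau$ uniformly from $\{0,\dots,d-1\}$. All these choices are independent. Let $\zeta=(\tau,O_1,\dots,O_\tau)$, and let $p_\zeta$ be the conditional density of $X$ given $\zeta$.

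**Proposition 1.** *If $\sum_i\lambda_i\le\lambda$, then $\mathbb E\,\mathsf H(p_\zeta)\le C\lambda\log k$.*

Given $\zeta$, the bits $\eta_i$ are independent of each other and of $Z$. Let $\theta_i$ be their conditional means, and put $w_i=\theta_i(1-\theta_i)$. Each observation changes the odds of one bit by a factor of two. If bit $i$ was observed $n_i$ times, then
$$w_i\ge2^{-n_i-2},\qquad\mathbb En_i\le1.\tag{5}$$

Define
$$\phi_i(x)=\mathbb P(\eta_i=1\mid X=x,\zeta)-\theta_i,\qquad\beta_i=k|\phi_i|/w_i,$$
with $\phi_i=0$ where $p_\zeta=0$. Let $r_i$ be the density of $X-\eta_ie_i$ given $\zeta$. Bayes' rule gives
$$p_\zeta=(1-\theta_i)r_i+\theta_ir_i(\cdot-e_i),\qquad p_\zeta\phi_i=w_i\big(r_i(\cdot-e_i)-r_i\big).\tag{6}$$
Both $p_\zeta$ and $r_i$ are averages of translates of $u$. Hence
$$V_i(p_\zeta)\le\lambda_i,\qquad\mathbb E[\beta_i(X)\mid\zeta]=V_i(r_i)\le\lambda_i.\tag{7}$$

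The next lemma shows that the $\phi_i$ remain predictable when a few coordinates are hidden.

**Lemma 3.** *For every fixed $\Gamma\subset[d]$,*
$$\sum_{i=1}^d\mathbb E\operatorname{Var}\big(\phi_i(X)\mid X_{\Gamma^c},\zeta\big)\le9\sum_{l\in\Gamma}\lambda_l.$$

**Proof.** We have
$$I(\eta;X_\Gamma\mid X_{\Gamma^c})=H(X_\Gamma\mid X_{\Gamma^c})-H(Z_\Gamma\mid Z_{\Gamma^c})\le|\Gamma|\log k-H(Z_\Gamma\mid Z_{\Gamma^c}).$$
The right side equals $\mathbb E\operatorname{Ent}(u^{Z_{\Gamma^c}})$. By (3), Lemma 2 and (4), it is at most $2\sum_{l\in\Gamma}\lambda_l$.

Given $\eta$, the observations are independent of $X$. Data processing and the chain rule thus give
$$\sum_{t=0}^{d-1}I(O_{t+1};X_\Gamma\mid X_{\Gamma^c},O_{\le t})\le2\sum_{l\in\Gamma}\lambda_l.$$
Given $X$, $O_{\le t}$ and $i_{t+1}=i$, the bit $o_{t+1}$ has mean $\frac13+\frac13\mathbb P(\eta_i=1\mid X,O_{\le t})$. By Pinsker's inequality, the $t$-th summand is at least
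$$\frac2{9d}\sum_{i=1}^d\mathbb E\operatorname{Var}\big(\mathbb P(\eta_i=1\mid X,O_{\le t})\,\big|\,X_{\Gamma^c},O_{\le t}\big).$$
Summing over $t$ proves the claim, because $\tau$ is uniform. ∎

Now fix $\zeta$. Let $q$ be the density on $\Omega^\Lambda$ obtained by conditioning $p_\zeta$ on a value of $X_{\Lambda^c}$. For $i\in\Lambda$, put
$$B_i(q)=\mathbb E_q\beta_i,\qquad\Delta_i(q)=\mathbb E_q\operatorname{Var}_q(\phi_i\mid X_i).$$

**Lemma 4.** *We have $\mathcal E_i(q)\le B_i(q)$ and $\mathcal E_i(q)\le k^2B_i(q)^2+k^3w_i^{-2}\Delta_i(q)$.*

**Proof.** Condition further on every coordinate except $i$, obtaining a density $v$ on $\Omega$. By the first identity in (6), the variation of $p_\zeta$ along this line is at most that of $r_i$. The second identity then gives $V_i(v)\le\mathbb E_v\beta_i$. By (4), $\mathcal E_i(v)\le V_i(v)$. Also,
$$\mathcal E_i(v)\le m\|\sqrt v-1\|_2^2\le m\|v-1\|_\infty^2\le mV_i(v)^2.$$
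Averaging over lines, with Lemma 2 and Jensen's inequality, gives
$$\mathcal E_i(q)\le B_i(q),\qquad\mathcal E_i(q)\le m\,\mathbb E_q\beta_i^2.$$

Write $B=B_i(q)$. If $B>1/2$, the second claim follows from $B\le2B^2$. Otherwise the marginal density of $X_i$, an average of the densities $v$, has variation at most $1/2$. Each value of $X_i$ then has probability at least $1/(2k)$. For $\bar\phi=\mathbb E_q[\phi_i\mid X_i]$, it follows that
$$\mathbb E_q\bar\phi^2\le2k(\mathbb E_q|\bar\phi|)^2\le2k(w_iB/k)^2.$$
Thus
$$\mathbb E_q\beta_i^2=k^2w_i^{-2}\big(\mathbb E_q\bar\phi^2+\Delta_i(q)\big)\le2kB^2+k^2w_i^{-2}\Delta_i(q).$$
Since $2m\le k$, the claim follows. ∎

### A.3 Proof of Proposition 1

Keep $\zeta$ fixed until the last paragraph. Call $i$ *settled* for $q$ if $\mathcal E_i(q)\le2k^2B_i(q)^2$. By Lemma 4, an unsettled coordinate satisfies
$$\mathcal E_i(q)\le M_i\Delta_i(q),\qquad M_i=2k^3w_i^{-2}.\tag{8}$$

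For a settled coordinate, write $\mathcal E=\mathcal E_i(q)$. Subadditivity over its $m$ digits and concavity give $H(\mathcal S_i)\le\mathcal E\log(em/\mathcal E)$. Hence
$$H(\mathcal S_i)+2\mathcal E\le\mathcal E\log(2e^3mk^2)+\mathcal E\log\frac1{2k^2\mathcal E}\le10B_i(q)\log k.\tag{9}$$
For the first term we used $\mathcal E\le B_i(q)$. For the second, $\log y\le\sqrt y$ gives the bound $\sqrt{\mathcal E/(2k^2)}\le B_i(q)$.

**The revealing process.** Draw $X\sim p_\zeta$. Independently, let $\Gamma_0=[d]$ and let $\Gamma_{j+1}$ be a uniformly random subset of $\Gamma_j$. We maintain a set $\Lambda_j\subset\Gamma_j$ of hidden coordinates, starting from $\Lambda_0=[d]$.

Let $q_j$ be $p_\zeta$ conditioned on the values outside $\Lambda_j$. Let $R_j\subset\Lambda_j$ be the set of coordinates settled for $q_j$, and put
$$\Lambda_j'=\Lambda_j\setminus R_j,\qquad\Lambda_{j+1}=\Lambda_j'\cap\Gamma_{j+1}.$$
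Let $\mathcal F_j$ record $\Gamma_0,\dots,\Gamma_j$ and the coordinates outside $\Lambda_j$ together with their values. Each decision depends only on revealed values and on the independent sets $\Gamma_j$. Hence $q_j$ is the conditional density of the hidden coordinates given $\mathcal F_j$.

**One step.** Let $q'$ be $q_j$ conditioned on $X_{R_j}$. Subadditivity, Lemma 2 and (9) give
$$\mathsf H(q_j)\le\mathbb E[\mathsf H(q')\mid\mathcal F_j]+10\log k\sum_{i\in R_j}B_i(q_j).$$
A uniformly random subset of $\Lambda_j'$ has the same law as its complement. So, by subadditivity, $\mathsf H(q')$ is at most twice the expected entropy of the part of its spectral sample in $\Lambda_{j+1}$. Applying both parts of Lemma 2 yields
$$\mathsf H(q_j)\le2\,\mathbb E[\mathsf H(q_{j+1})\mid\mathcal F_j]+10\log k\sum_{i\in R_j}B_i(q_j)+2\sum_{i\in\Lambda_j'}\mathcal E_i(q_j).$$

If only one coordinate is hidden, then $\Delta_i=0$, and that coordinate is settled by Lemma 4. Thus
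$$\mathbb P(\Lambda_{j+1}\ne\emptyset)\le\mathbb P(|\Gamma_j|\ge2)\le d^24^{-j}.$$
Since $\mathsf H\le d\log k$, we get $2^j\mathbb E\,\mathsf H(q_j)\to0$. Iterating the one-step bound therefore gives
$$\mathsf H(p_\zeta)\le10\log k\sum_{i,j}2^j\,\mathbb E\big[1_{i\in R_j}\beta_i(X)\big]+2\sum_{i,j}T_{ij},\tag{10}$$
where $T_{ij}=2^j\,\mathbb E[1_{i\in\Lambda_j'}\mathcal E_i(q_j)]$.

**Settled coordinates.** Fix $i$ and put $a_j=2^j\mathbb P(i\in\Lambda_j\mid X)$. Then $a_0=1$ and
$$a_{j+1}=a_j-2^j\mathbb P(i\in R_j\mid X).$$
Hence $\sum_j2^j\mathbb P(i\in R_j\mid X)\le1$. By (7), the first term of (10) is at most $10\lambda\log k$.

**Unsettled coordinates.** Lemma 4, the inequality $a_j\le1$ and (7) give $T_{ij}\le\lambda_i$.

For a second bound, let $\hat\phi_{ij}$ be the conditional expectation of $\phi_i(X)$ given $\Gamma_j$ and the coordinates outside $\Gamma_j\setminus\{i\}$. Put $F_{ij}=\mathbb E(\phi_i(X)-\hat\phi_{ij})^2$. The predictor $\hat\phi_{ij}$ is determined by $\mathcal F_j$ and $X_i$. So for $i\in\Lambda_j$,
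$$\Delta_i(q_j)\le\mathbb E\big[(\phi_i(X)-\hat\phi_{ij})^2\mid\mathcal F_j\big].$$
The event $\{i\in\Gamma_j\}$ has probability $2^{-j}$ and is independent of $(X,\Gamma_j\setminus\{i\})$. With (8), this gives $T_{ij}\le M_iF_{ij}$.

Use the first bound when $2^{j/2}<M_i$ and the second otherwise. Then
$$\sum_jT_{ij}\le\lambda_i(1+2\log_2M_i)+\sum_j2^{j/2}F_{ij}.$$

**Averaging over $\zeta$.** By (5), $\mathbb E\log_2M_i\le3m+7$. Conditioning also on $X_i$ can only reduce an expected conditional variance, so Lemma 3 gives
$$\sum_i\mathbb EF_{ij}\le9\,\mathbb E\sum_{l\in\Gamma_j}\lambda_l\le9\cdot2^{-j}\lambda.$$
Hence $\mathbb E\sum_{i,j}T_{ij}\le(6m+15)\lambda+9\lambda\sum_j2^{-j/2}\le C\lambda\log k$. Substituting into (10) completes the proof. ∎

## Appendix B. Proof of Theorem 2 and of the inequalities in Theorem 1

On the cube, or on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with its $\ell_\infty$-metric, define
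$$\|h\|_*=\sup\Big\{\int fh:\ \mathrm{Lip}(f)\le1,\ \int f=0\Big\}.$$
This seminorm vanishes on constants, is at most $\|h\|_1$, and equals $W_1$ on differences of densities. We work on the torus until Section B.4.

### B.1 Regularization

The following is a $W_1$-analogue of the entropic proximal step of [19].

**Lemma 5.** *Let $L,\lambda>0$ and let $p\le e^L$ be a density. There is a density $q\le e^L$ such that $\log q$ is $\lambda$-Lipschitz and $\|p-q\|_*\le L/\lambda$.*

**Proof.** The densities $q\le e^L$ with $q(x)\le e^{\lambda\,\mathrm{dist}(x,y)}q(y)$ for all $x,y$ form a convex set that is compact in the uniform norm. So do the test functions defining $\|\cdot\|_*$. By the minimax theorem, it suffices to treat a single test function $f$.

Choose $z$ so that $q=\min\{e^L,e^{\lambda f-z}\}$ integrates to one. This density belongs to the set above. At each point, $q$ maximizes $y\mapsto(\lambda f-z+1)y-y\log y$ on $[0,e^L]$. Comparing with $y=p$ and integrating gives
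$$\lambda\int f(p-q)\le\int p\log p-\int q\log q\le L.\qquad∎$$

### B.2 Approximation with constant error

Fix an integer $K\ge1$ and a real $\lambda\ge2K$. Let $k=2^m$ be the power of two in $[\lambda/K,2\lambda/K)$. Write $[g]_L$ for $g$ clipped to $[0,e^L]$.

**Lemma 6.** *Let $\mathcal G_1$ be the family of bounded $e^{C\lambda}$-sparse functions. There is also a finite family $\mathcal G_2$ of $k^{C\lambda}$-sparse functions, with $\log|\mathcal G_2|\le k^{C\lambda}\log(2d)$, such that the following holds for each $\mathcal G\in\{\mathcal G_1,\mathcal G_2\}$. For every $L\ge K$ and every density $p\le e^L$, there are a density $p'\le e^L$ and a function $g\in\mathcal G$ with*
$$\|p-p'\|_*\le3L/\lambda,\qquad\|p'-[g]_L\|_1\le1/4.$$

**Proof.** Take $q$ from Lemma 5, and average it over grid cells of side $1/k$. This gives a density $u\le e^L$, which we also view as a density on $\Omega^d$. Then $\|p-u\|_*\le L/\lambda+1/k$. Since $\sum_i|\partial q/\partial x_i|\le\lambda q$ almost everywhere,
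$$\sum_iV_i(u)\le\sum_i\int|\partial q/\partial x_i|\le\lambda.$$
Note that $1/k\le L/\lambda$. Put $\gamma=1/12$. Clipping cannot increase the distance to $p'$, so it suffices to achieve $\|p'-g\|_1\le3\gamma$.

*The family $\mathcal G_1$.* We follow Friedgut's argument [12]. Take $p'=u$ and $\psi=\sqrt{u+1}$. For a digit $a$, put $\ell_a=\|u-u\circ\sigma_a\|_1$. By (4), $\sum_a\ell_a\le2\lambda$.

Both $|\partial_a\psi|$ and $|\partial_a\psi|^2$ are pointwise at most $|u-u\circ\sigma_a|$. Hence $\|\partial_a\psi\|_2^2\le\ell_a$ and $\|\partial_a\psi\|_{4/3}^2\le\ell_a^{3/2}$. Let $\tilde\psi$ be the conditional expectation of $\psi$ given the digits with $\ell_a\ge\rho$. Splitting the Walsh expansion at degree $t$ and applying (3) to each remaining $\partial_a\psi$ gives
$$\|\psi-\tilde\psi\|_2^2\le\frac{2\lambda}t+3^t\sum_{\ell_a<\rho}\ell_a^{3/2}\le\frac{2\lambda}t+2\lambda\,3^t\sqrt\rho.$$
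This is at most $\gamma^2$ for $t=\lceil4\lambda/\gamma^2\rceil$ and $\rho=e^{-C\lambda}$. The function $g=\tilde\psi^2-1$ depends on at most $2\lambda/\rho$ coordinates. By Cauchy–Schwarz, $\|u-g\|_1\le2\sqrt2\,\gamma$.

*The family $\mathcal G_2$.* Apply the smoothing of Section A.2 to $u$, and take $p'=\mathbb Ep_\zeta$. Then $p'\le e^L$ and $\|u-p'\|_*\le1/k$.

Let $\psi_\zeta$ keep the Walsh terms of $\sqrt{p_\zeta}$ that have degree at most $t$ and squared coefficient at least $1/M$. By Markov's inequality, (4), (7) and Proposition 1,
$$\mathbb E\|\sqrt{p_\zeta}-\psi_\zeta\|_2^2\le\frac\lambda t+\frac{C\lambda\log k}{\log M}.$$
This is at most $\gamma^2$ for $t=\lceil2\lambda/\gamma^2\rceil$ and $M=k^{C'\lambda}$, with $C'$ a large universal constant.

The absolute coefficients of $\psi_\zeta$ sum to at most $\sqrt M$. So $g_0=\mathbb E\psi_\zeta^2$ has degree at most $2t$, and its absolute coefficients sum to at most $M$. Cauchy–Schwarz gives $\|p'-g_0\|_1\le2\gamma$.

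We finish with Maurey's sampling argument [27]. The function $g_0$ is the mean of a random function of the form $\xi M\chi_A$, with $\xi\in\{-1,0,1\}$ and $|A|\le2t$. An average of $R=\lceil M^2/\gamma^2\rceil$ independent copies has mean squared $L^2$-error at most $\gamma^2$. Some realization $g$ thus satisfies $\|g-g_0\|_1\le\gamma$.

Let $\mathcal G_2$ consist of all averages of $R$ functions of this form. Each depends on at most $2tR$ coordinates, and $|\mathcal G_2|\le(3(md+1)^{2t})^R$. These are the required bounds. ∎

### B.3 Reducing the error

Fix either family $\mathcal G$.

**Bounded functions.** Suppose that $\|h\|_1\le1$ and $|h|\le e^{L-1}$, where $L\ge K+1$. The functions $p_\pm=h_\pm+1-\int h_\pm$ are densities bounded by $e^L$, and $h-(p_+-p_-)$ is constant. Apply Lemma 6 to both, and put
$$h'=2\big(p_+'-[g_+]_L\big)-2\big(p_-'-[g_-]_L\big).$$
Then
$$\big\|h-([g_+]_L-[g_-]_L)-h'/2\big\|_*\le6L/\lambda.$$
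Moreover, $\|h'\|_1\le1$ and $|h'|\le4e^L\le e^{L+2}$. So the step can be repeated for $h'$, with $L+3$ in place of $L$. After $\lceil\lambda\rceil$ steps,
$$\Big\|h-\sum_{j<\lceil\lambda\rceil}2^{-j}\big([g_{j,+}]_{L+3j}-[g_{j,-}]_{L+3j}\big)\Big\|_*\le\sum_j2^{-j}\frac{6(L+3j)}\lambda+2^{-\lambda}\le\frac{CL}\lambda.\tag{11}$$

**Bounded entropy.** Let $p$ be a density with $\int p\log p\le K$. Split it into the layers
$$p_0=p\,1_{p\le e^K},\qquad p_l=p\,1_{e^{K+l-1}<p\le e^{K+l}}\quad(l\ge1),$$
with masses $v_l$. Then $\sum_llv_l\le\int p\log_+p\le2K$. In particular, the layers with $l>\lambda$ have total mass at most $2K/\lambda$.

Let $\bar v_l$ be the smallest element of $\{1,2^{-1},\dots,2^{-l}\}$ that is at least $v_l$. Then $\bar v_l\le2v_l+2^{-l}$. For each $l\le\lambda$, apply (11) to $p_l/\bar v_l$ with $L=K+2l+1$. Summing the approximations with weights $\bar v_l$ gives a function $G$ with
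$$\|p-G\|_*\le\frac{2K}\lambda+\frac C\lambda\sum_l\bar v_l(K+2l+1)\le\frac{CK}\lambda.\tag{12}$$
The function $G$ is determined by at most $8\lambda^2$ members of $\mathcal G$ and by the weights $\bar v_l$. There are at most $(\lambda+1)^{\lambda+1}$ choices of weights.

### B.4 Return to the cube

The folding map $F(x)=(2\,\mathrm{dist}(x_i,\mathbb Z))_i$ from the torus to the cube is 2-Lipschitz and preserves the uniform measure. A density $p\in\mathcal P_K$ lifts to $p\circ F$, which has the same entropy and pushes forward to $p$. Pushing forward preserves sparsity and increases $\|\cdot\|_*$ by at most a factor of two. So (12) also holds on the cube. Rounding $K$ up to an integer affects only the constants.

Let $E_S$ integrate out the coordinates outside $S$. This operator is self-adjoint and maps mean-zero 1-Lipschitz functions to such functions. Hence it contracts $\|\cdot\|_*$.

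**Theorem 1.** The left inequality is immediate. For the right one, use $\mathcal G_1$ and $\lambda=c\log s$. If $\lambda<2K$, the claim is trivial because $W_1\le1$.

Otherwise, for small enough $c$, the approximations $G,G'$ of $\mu,\nu$ depend on a common set $S$ of $s$ coordinates. Since $E_SG=G$,
$$\|\mu-E_S\mu\|_*\le2\|\mu-G\|_*\le CK/\lambda,$$
and likewise for $\nu$. Finally, $W_1(E_S\mu,E_S\nu)=W_1(\mu_S,\nu_S)\le\mathcal U_s(\mu,\nu)$, and the triangle inequality concludes. Sharpness is proved in Section C.2. ∎

**Theorem 2.** Use $\mathcal G_2$, and choose $\lambda=CK/\alpha$ so that the error in (12) is at most $\alpha/2$. Then $k\le2C/\alpha$. For a large enough $C_0$, each possible $G$ is $s$-sparse, and the number of possible $G$ is at most $(2d)^s$.

For each $G$ that is within $\alpha/2$ of some $\mu\in\mathcal P_K$, choose one such $\mu$. Put $E_S\mu$ in the net, where $S$ is the set of coordinates used by $G$. This density is $s$-sparse, belongs to $\mathcal P_K$ by Jensen's inequality, and is within $\alpha/2$ of $G$ by contraction. These densities form an $\alpha$-net. ∎

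## Appendix C. Proofs of the statistical bounds

### C.1 Upper bounds

**Theorem 3(a).** Let $K\ge1$ be an integer and $\kappa=K/\log N$. Note that $\alpha_K\ge\kappa$. If $\alpha_K\le1/2$, then $K\le\log N$ and
$$\frac{C_0K}{\alpha_K}\log\frac1{\alpha_K}\le\frac{C_0}{C_1}\log N\le\frac14\log N.$$
Theorem 2 therefore gives $\log|\mathcal N|\le CN^{1/4}\log(2d)$. The last two terms of (2) are then at most $CN^{-3/8}\le C'/\log N$.

For every real $K\ge1$, we have $W_1(\mu,\mathcal N)\le W_1(\mu,\mathcal P_K)+2\alpha_{\lceil K\rceil}$. This also holds, trivially, when $\alpha_{\lceil K\rceil}>1/2$. Since $\alpha_{\lceil K\rceil}\le2\alpha_K$, Lemma 1 proves the claim. ∎

The upper bound in (1) follows from Lemma 1 with $\mathcal N=\mathcal N(K,\alpha/6)$.

**Corollary 1.** The marginal quantile functions $Q_i$ are $1/b$-Lipschitz bijections of $[0,1]$. Put $Q=(Q_1,\dots,Q_d)$. Relative entropy is invariant under bijections, so $\mu=Q_\#\pi$ for some $\pi\in\mathcal P_K$.

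The $1/b$-Lipschitz maps from $[0,1]$ to itself have an $\alpha/12$-net in the uniform norm of size $e^{C/(b\alpha)}$ [20]. Take as candidates all $\hat Q_\#\hat\pi$, with each $\hat Q_i$ in this net and $\hat\pi\in\mathcal N(K,b\alpha/12)$. Some candidate satisfies
$$W_1(\mu,\hat Q_\#\hat\pi)\le b^{-1}W_1(\pi,\hat\pi)+\max_i\|Q_i-\hat Q_i\|_\infty\le\alpha/6.$$
Theorem 2 and Lemma 1 give the result. ∎

### C.2 Lower bounds

**The construction.** Let $t\ge2$ be an integer, $d\ge2t$ and $0<r\le\min\{1/4,K/(10t)\}$. Put $I_0=[0,\frac12-r]$ and $I_1=[\frac12+r,1]$. The boxes
$$\mathsf B_a=I_{a_1}\times\dots\times I_{a_t}\times[0,1]^{d-t},\qquad a\in\{0,1\}^t,$$
are at mutual distance at least $2r$. Let $\mu_0$ be uniform on their union. For a map $j:\{0,1\}^t\to\{t+1,\dots,d\}$, let $\mu_j$ be uniform on
$$\bigcup_a\{x\in\mathsf B_a:\ x_{j(a)}\le1/2\}.$$
All these measures lie in $\mathcal P_K$, since their relative entropy is at most
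$$t\log\frac1{1-2r}+\log2\le3rt+\log2\le K.$$

The function equal to $2r\,x_{j(a)}$ on $\mathsf B_a$ is 1-Lipschitz on the union of the boxes, so it extends to a 1-Lipschitz function on the cube. Testing with it gives
$$W_1(\mu_j,\mu_0)\ge\frac r2,\qquad W_1(\mu_j,\mu_{j'})\ge\frac r2\cdot\frac{|\{a:j(a)\ne j'(a)\}|}{2^t}.\tag{13}$$

**Sharpness in Theorem 1.** Take $t=\lceil2\log_2s\rceil+10$ and the largest admissible $r$. If $d\ge Cs^2$, we can choose $j$ injective. A set of $s$ coordinates then contains $j(a)$ for at most $s$ values of $a$, and on every other box the marginals of $\mu_j$ and $\mu_0$ agree. Hence
$$\mathcal U_s(\mu_j,\mu_0)\le s2^{-t}\le\frac1{40t}\le\frac r4.$$
By (13), $W_1-\mathcal U_s\ge r/4\ge c\min\{1,K/\log s\}$. ∎

**Packing.** We use the packing method of [15]. By the Gilbert–Varshamov bound, there is a set $\mathcal C$ of maps, any two of which differ on at least a quarter of their arguments, with $\log|\mathcal C|\ge c2^t\log(2d)$. By (13), the open balls of radius $r/16$ around the measures $\mu_j$, $j\in\mathcal C$, are disjoint.

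Suppose an $\epsilon$-DP algorithm has expected error at most $r/32$ on $\mathcal P_K$. By Markov's inequality, each of these balls is hit with probability at least $1/2$ on some input. By group privacy, each is hit with probability at least $e^{-n\epsilon}/2$ on any fixed input. Hence $|\mathcal C|\le2e^{n\epsilon}$, which gives
$$n\epsilon+1\ge c2^t\log(2d).\tag{14}$$
For a non-private estimator, note that $\mathrm{KL}(\mu_j\|\mu_0)=\log2$. Fano's inequality then gives $\frac12\log|\mathcal C|\le(n+1)\log2$, which is (14) with $\epsilon=1$.

**Theorem 3(b).** Take $t=\lceil\log_2N\rceil+t_0$, where the universal integer $t_0\ge2$ is large enough that (14) fails. The assumption $d\ge C\log N$ ensures $d\ge2t$. With the largest admissible $r$, the worst-case expected error must exceed $r/32\ge c\min\{1,K/\log N\}$. ∎

**The lower bound in (1).** Take $r=32\alpha$ and $t=\lfloor K/(320\alpha)\rfloor$. These choices are admissible when $\alpha$ is below a small universal constant and $d\ge K/\alpha$. Then (14) yields $n\epsilon\ge e^{cK/\alpha}\log d$. ∎
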